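# Pooled TripleSpin matrices are Gaussian up to nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choromanski et al. proved that $m$ rows of an $n\times n$ TripleSpin matrix act on a $d$-dimensional subspace like a Gaussian matrix with weakly correlated entries. Up to logarithms, their error on convex sets is $(md)^{7/4}/\sqrt n$, and the best current Berry–Esseen inequality lowers it to $md/\sqrt n$. We show that if each output is a random signed sum of rows, at a total cost of fewer than $n$ extra additions, then for $d\le m$ the error is $md/n$ up to logarithms. The comparison is with a matrix of independent Gaussians. The bound holds on convex sets for the discrete matrix $\sqrt n\,HD_3HD_2HD_1$, and in total variation for the Gaussian members of the family. The range of $md$ is optimal up to logarithms, and so is the rate in the Gaussian case. For unmodified blocks we improve the error to $(md)^{3/4}/\sqrt n$, up to logarithms, for all $m$ and $d$.

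## 1 Introduction

Suppose a randomized algorithm multiplies its data by an $m\times n$ matrix of independent standard Gaussians and passes the result to nonlinear functions. Random feature maps, hashing schemes, random projection trees and Newton sketches all work this way. The TripleSpin matrices of [1] replace the dense multiplication by a few fast transforms.

The main theorem of [1] justifies this when each function sees only a $d$-dimensional subspace, and so depends on $md$ random numbers. It has two limitations. The number $md$ must be a small power of $n$. Also, the approximating Gaussian vector has correlated entries, so it is not the vector seen by the original algorithm.

We remove both limitations by changing how a block of $m$ rows is read from the square matrix. In [1] one keeps the first $m$ rows. We *pool* the rows: each output is a signed sum of a few randomly chosen ones. The three structured factors and the order of the running time are unchanged. The table omits logarithms.

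| Blocks | Gaussian entries | Error | Useful range |
|---|---|---|---|
| first $m$ rows, [1] | correlated | $(md)^{7/4}/\sqrt n$ | $md\ll n^{2/7}$ |
| first $m$ rows, [1] with [6] | correlated | $md/\sqrt n$ | $md\ll n^{1/2}$ |
| first $m$ rows, Theorem 3 | correlated | $(md)^{3/4}/\sqrt n$ | $md\ll n^{2/3}$ |
| **pooled, Theorem 2** ($d\le m$) | **independent** | $md/n$ | $md\ll n$ |

Some change to the blocks is necessary. With the first $m$ rows, our main conclusion is false as soon as $m\gg\sqrt n$, even for $d=1$ (Theorem 4).

## 2 Related work

The matrix $HD_3HD_2HD_1$ was used for cross-polytope hashing in [3]. The theorem of [1], restated in [2], gives the error $\log^3(n)/n^{2/5}$ for $n$ large. Its proof uses Bentkus's inequality [4] and yields the first line of the table. Ling [5] and Zhilova [6] recently removed the dimensional factor from that inequality. For an isotropic Rademacher sum $\sum_l r_lv_l$, the bound of [6] is $O((\sum_l|v_l|^4)^{1/2})$, which gives the second line. Other recent work treats one coordinate, or a block of fixed size, after two or three Hadamard transforms [7, 8].

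A natural benchmark is the Haar orthogonal matrix. Its rescaled $m\times d$ corner is asymptotically Gaussian in total variation when $md=o(n)$, and not when $md$ is proportional to $n$ [9, 10]. We reach this range, up to logarithms, on convex sets with $O(n)$ random bits.

Following a fast transform by a sparse matrix is an idea of Ailon and Chazelle [11]. Our pooling matrix is the uniform case of the sparse sketches studied by Dereziński [12], who compares them with sub-Gaussian designs. The closest Gaussian comparison is due to Kapralov, Potluru and Woodruff [13]. They obtain total variation bounds using a dense Gaussian factor with about $m^{3/2}d^2$ entries. They also exploit the cancellation of errors in a mixture of product laws, as we do.

Several other ideas are borrowed. Second moments of mixtures are computed in the Hermite basis as in [14]. Averaging over coefficients to suppress lattice effects appears in [15]. Gaussian noise is combined with convexity in [6], and our way of removing the noise uses Tweedie's formula [16]. Applying the Brascamp–Lieb inequality to a Fourier transform goes back to Ball [17].

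## 3 The TripleSpin family

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $H$ is a normalized Hadamard matrix, and the $D_i$ are independent diagonal matrices of random signs.

A TripleSpin matrix $G_{struct}=M_3M_2M_1$ acts by
$$(G_{struct}x)_i=r^TW^iD_\rho M_1x,\qquad i=1,\dots,n.$$
Its three sources of randomness are independent and satisfy the following conditions.

> **Condition 1.** $M_1$ is a $(\delta(n),p(n))$-balanced isometry of $\mathbb R^n$: for each unit vector $x$, $\mathbb P[\|M_1x\|_\infty>\delta(n)/\sqrt n]\le p(n)$.
>
> **Condition 2.** $M_2$ stacks the matrices $W^iD_\rho$, where $D_\rho$ is diagonal with random signs $\rho_l$. Each $W^i\in\mathbb R^{k\times n}$ is deterministic with orthonormal columns $W^i_l$, and $W^i_l\perp W^j_l$ for $i\ne j$.
>
> **Condition 3.** $M_3$ takes inner products with a Rademacher or standard Gaussian vector $r\in\mathbb R^k$.

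We assume $k\le n^2$ and put $\Lambda=\max(\delta(n),\log n)$.

**Remark 1.** The definition in [1] mentions sub-Gaussian $\rho_l$. The formulation used in its proofs requires each $W^iD_\rho$ to be an isometry, which gives Condition 2 after rescaling.

The *named matrices* of [1] are $\sqrt n\,HD_3HD_2HD_1$, its variant with a Gaussian diagonal in place of $D_3$, and $GD_2HD_1$ with $G$ Gaussian circulant, Toeplitz or Hankel. By [1, Lemma 1] they belong to the family, with $k\le2n$, $\Lambda=\log n$ and $p(n)=2ne^{-\log^2(n)/8}$. For the first two, $W^i=\operatorname{diag}(\chi_i)H$, where $\chi_i$ is the $i$th row of $\sqrt nH$.

### 3.1 Pooling TripleSpin matrices

**Definition 1 (pooled block).** Let $i_{at}$ be uniform indices in $\{1,\dots,n\}$ and $\varepsilon_{at}$ random signs, for $a\le m$ and $t\le N$. All are independent of each other and of $G_{struct}$. The pooled block is $SG_{struct}$, where row $a$ of $S\in\mathbb R^{m\times n}$ is
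$$\frac1{\sqrt N}\sum_{t=1}^N\varepsilon_{at}\,e_{i_{at}}^T .$$

Applying $S$ takes $mN$ additions. As in [1], we state the results for one block. If independent blocks are stacked, their errors add.

## 4 Theoretical results

Let an algorithm $\mathcal A$ use $s$ functions, each of which applies a Gaussian matrix to a fixed subspace of dimension at most $d$. Enlarging the subspaces, we take the dimension to be exactly $d$. Let $X\in\mathbb R^{n\times d}$ be an orthonormal basis of one of them. After the replacement, the corresponding function depends only on $Q\in\mathbb R^{md}$, the product of the structured block with $X$.

Write $\gamma$ for the standard Gaussian measure, $d_{TV}$ for total variation distance, and $d_{conv}$ for the largest difference of probabilities over convex Borel sets.

**Definition 2 ([1]).** Fix $M_1$ and $M_2$. The structured algorithm belongs to $\mathcal A_{\eta,\epsilon}$ if, for each function, $d_{conv}(Q,\mathcal N(0,\Sigma))\le\eta$ for some $\Sigma$ with unit diagonal and all other entries at most $\epsilon$ in absolute value.

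Thus $\epsilon=0$ means comparison with the original algorithm. Below, $c$ and $C$ are positive absolute constants, $n$ exceeds an absolute constant, and
$$p_{succ}=1-s\big(d\,p(n)+e^{-c\Lambda^2}\big).$$

**Theorem 1 (pooled structured algorithms).** *Suppose that*
$$\Lambda^{15}d\le N\le\min\Big(\frac nm,\ \frac n{\Lambda^{15}d}\Big).\tag{1}$$
*With probability at least $p_{succ}$ over $M_1$ and $M_2$, the algorithm with pooled blocks belongs to $\mathcal A_{\eta,0}$, where $\eta$ is as follows.*

*(a) If $r$ is Gaussian, then $\eta=\Lambda^{15}md/n$, and the bound holds in total variation.*

*(b) For $\sqrt n\,HD_3HD_2M_1$,*
$$\eta=\Lambda^{15}\frac{md}n+\Lambda^{11}\frac{d\,(md)^{1/4}}{\sqrt{Nn}}.$$

*(c) For any other member with Rademacher $r$, the bound in (b) holds with its second term multiplied by $\sqrt d$.*

For the named matrices, one choice of $N$ serves all $d\le m$.

**Theorem 2.** *Let $d\le m$, $md\le n/(2\log^{30}n)$ and $N=\lfloor n/(m\log^{15}n)\rfloor$. For each named matrix, with probability at least $p_{succ}$, the algorithm with pooled blocks belongs to $\mathcal A_{\eta,0}$ with*
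$$\eta=\frac{md}{n}\log^{19}n .$$

**Remark 2.** For random feature maps $d=2$. With Gaussian $r$, the law of any kernel estimate is therefore preserved in total variation for up to $n/\operatorname{polylog}n$ features per block. The discrete construction in Theorem 2 uses at most $4n$ random bits.

The same tools improve the theorem of [1] in its original setting, with no restriction on $d$.

**Theorem 3 (first $m$ rows).** *For every member of the family and all $m,d\le n$, with probability at least $p_{succ}$, the algorithm that keeps the first $m$ rows belongs to $\mathcal A_{\eta,\epsilon}$ with*
$$\eta=\Lambda^6\frac{(md)^{3/4}}{\sqrt n},\qquad\epsilon=\frac{\Lambda^3}{\sqrt n}.$$

**Theorem 4 (lower bounds).**

*(a) If $md\ge12n$, every $Q\in\mathbb R^{md}$ taking at most $2^{4n}$ values has $d_{conv}(Q,\gamma)\ge1/3$. If $r$ is Gaussian and $md>k$, a pooled block has $d_{TV}(Q,\gamma)=1$ for all $M_1,M_2$.*

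*(b) In Theorem 1(a), suppose $m\ge2$ and $k\le2n$. With probability at least $p_{succ}$, $d_{conv}(Q,\gamma)\ge c\,md/(\Lambda^2n)$.*

*(c) Let $H$ be the Sylvester matrix and $m\ge2$ a power of two. Let $Q$ consist of the first $m$ coordinates of $\sqrt n\,H\operatorname{diag}(r)HD_2HD_1e_1$. With probability at least $c$ over $D_1$ and $D_2$, $d_{conv}(Q,\gamma)\ge1-Cn/m^2$.*

**Remark 3.** The powers of $\Lambda$ are not optimized, and the results are asymptotic. Condition (1) forces $d\le\sqrt n/\Lambda^{15}$. For the discrete matrix we prove that the range is nearly optimal, but not that the rate is.

## 5 Appendix

Put $D=md$ and $\nu=\Lambda^6d/n$. An event is *overwhelming* if it fails with probability at most $e^{-c\Lambda^2}$. This property survives union bounds over $n^C$ events. For complex vectors, $z\cdot w=\sum_t z_tw_t$, without conjugation.

### 5.1 Standard inequalities and two consequences

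Here $\xi$ is a Rademacher or standard Gaussian vector.

**(T1) Hanson–Wright [19].** $\mathbb P[|\xi^TA\xi-\operatorname{tr}A|>t]\le2\exp(-c\min(t^2/\|A\|_F^2,\ t/\|A\|))$.

**(T2) Matrix series [20].** For $n_1\times n_2$ matrices with $\|\sum A_jA_j^T\|,\|\sum A_j^TA_j\|\le v^2$, we have $\mathbb P[\|\sum\xi_jA_j\|>t]\le(n_1+n_2)e^{-t^2/(2v^2)}$.

**(T3) Matrix chaos** (decoupling and the noncommutative Khintchine inequality [21, Section 6])**.** Let the number and sizes of the matrices $A_{jj'}$ be at most $n^C$, with $A_{jj}=0$. Let $v$ bound $\|\sum A_{jj'}A_{jj'}^T\|^{1/2}$, $\|\sum A_{jj'}^TA_{jj'}\|^{1/2}$ and the norms of the block matrices $(A_{jj'})_{j,j'}$ and $(A_{j'j})_{j,j'}$. For random signs $\varepsilon_j$ and $p\ge\log n$, the $L^p$ norm of $\|\sum\varepsilon_j\varepsilon_{j'}A_{jj'}\|$ is at most $Cpv$. In particular, the bound $C\Lambda^2v$ is overwhelming.

**(T4) Hypercontractivity [22].** A polynomial $P(\xi)$ of degree at most $q$, with values in a Euclidean space, satisfies $\|P\|_{L^p}\le p^{q/2}\|P\|_{L^2}$ for $p\ge2$.

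**(T5) Concentration [23, Chapter 5].** We have $\mathbb Ee^{t(Y(\xi)-\mathbb EY)}\le e^{Ct^2v}$ if $|\nabla Y|^2\le v$ in the Gaussian case. The same holds in the Rademacher case if the squared changes of $Y$ under single sign flips always sum to at most $v$.

**(T6) Gaussian measure [18, 4, 24].** The outer and inner parallel sets of a convex $K\subset\mathbb R^D$ satisfy $\gamma(K^t\setminus K^{-t})\le CD^{1/4}t$. If $\Sigma\succeq I/2$, then $d_{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|_F$.

**(T7) Brascamp–Lieb [17].** Let unit vectors $\theta_l$ and weights $\lambda_l>0$ satisfy $\sum\lambda_l\theta_l\theta_l^T=I$. For $f_l\ge0$, we have $\int\prod f_l(\theta_l\cdot x)^{\lambda_l}\,d\gamma\le\prod(\int f_l\,d\gamma)^{\lambda_l}$.

**Lemma 1.** *Let $V=\sum\varepsilon_jV_j$, with sizes as in (T3) and $\sum V_j^TV_j=I$. Suppose that $\sum V_jV_j^T$ and the Gram matrix $(\operatorname{tr}V_j^TV_{j'})_{j,j'}$ both have norm at most $\beta\le1$. Then $\|V^TV-I\|\le C\Lambda^2\sqrt\beta$ is overwhelming.*

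**Proof.** Apply (T3) to $A_{jj'}=V_j^TV_{j'}$, $j\ne j'$. Both sums of squares are at most $\beta I$. Restoring the diagonal blocks changes the block norms by at most $\beta$. The first block matrix then has norm $\|\sum V_jV_j^T\|\le\beta$.

The bilinear form of the second is $\sum\langle V_{j'}x_j,V_jy_{j'}\rangle$. Up to an exchange of two indices, this is the inner product of the tensors $\sum V_j\otimes x_j$ and $\sum V_{j'}\otimes y_{j'}$. It is therefore at most $\beta|x||y|$. ∎

**Lemma 2.** *Let $A_1,A_2$ have $n$ columns, each of norm at most $2$. Let $\varphi_i:\mathbb R^2\to\mathbb R$ have first and second derivatives bounded by $C$. Then $Y=\frac1n\sum_i\varphi_i((A_1^T\xi)_i,(A_2^T\xi)_i)$ satisfies*
$$\mathbb Ee^{t(Y-\mathbb EY)}\le e^{Ct^2w/n},\qquad w=\|A_1\|^2+\|A_2\|^2.$$

**Proof.** We have $|\nabla Y|^2\le Cw/n$. Let $\pi_l$ be the sum of the squared norms of the $l$th rows of $A_1$ and $A_2$. Then $|\partial_l^2Y|\le C\pi_l/n$ and $\sum\pi_l^2\le w\sum\pi_l\le8wn$. By Taylor's formula, the squared changes under sign flips sum to at most $Cw/n$. Apply (T5). ∎

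### 5.2 Proof of Theorem 1

We begin with an overview. Given $M_1$, $M_2$ and $r$, the rows of $Q$ are independent and identically distributed. After a very small amount of noise is added, the density of one row is almost a polynomial of degree $O(\log n)$. The product of $m$ such densities can be far from Gaussian, but we show that its average over $r$ is close. Finally we remove the noise.

It suffices to treat one subspace and take a union bound. By (1),
$$d^2\le n\Lambda^{-30},\quad D\le n\Lambda^{-15},\quad N\nu\le1,\quad4\nu\le n^{-1/2},\quad4\nu d\le1 .$$

#### 5.2.1 The first two factors

Let $B=M_1X$, with rows $b_l$. With probability at least $1-dp(n)$, all its entries are at most $\Lambda/\sqrt n$ in absolute value. Fix such a $B$, so that $|b_l|^2\le\nu$. Define
$$F_i=W^iD_\rho B,\qquad R_{ij}=F_i^TF_j,\qquad F[\theta]=(F_1\theta,\dots,F_n\theta)\in\mathbb R^{k\times n}.$$
Each $F_i$ is an isometry, and row $i$ of $G_{struct}X$ is $u_i=F_i^Tr$.

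**Lemma 3.** *The following event is overwhelming over $\rho$.*

1. *Every row of every $F_i$ has squared norm at most $\nu$.*
2. *For $i\ne j$, all entries of $R_{ij}$ are at most $\Lambda^3/\sqrt n$ in absolute value.*
3. *$\|F[e_t]\|\le\Lambda$ for all $t\le d$.*
4. *$\sum_{j\ne i}\langle\Gamma,R_{ij}\rangle^2\le\Lambda^5\|\Gamma\|_F^2$ for all $i$ and all matrices $\Gamma$.*

*Parts 1 and 2 need only $\Lambda\le\sqrt n$ in place of (1).*

**Proof.** Parts 1 and 2 follow [1]. An entry of $F_i$ is a Rademacher sum of variance at most $\Lambda^2/n$, so the bound $\Lambda^2/\sqrt n$ on it is overwhelming. An entry of $R_{ij}$ is a quadratic form in $\rho$ with zero diagonal, Frobenius norm at most $\Lambda^2/\sqrt n$ and spectral norm at most $\Lambda^2/n$. Apply (T1).

Let $\Omega_l=(W^1_l,\dots,W^n_l)$. By Condition 2 these are isometries, and $\langle\Omega_l,\Omega_{l'}\rangle=n\mathbf 1_{l=l'}$. Since $F[e_t]=\sum_l\rho_lB_{lt}\Omega_l$, part 3 follows from (T2) with $v=1$.

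For part 4, fix $i$. The $n\times d^2$ matrix with rows $\operatorname{vec}R_{ij}$ equals $\sum_{l,l'}\rho_l\rho_{l'}A_{ll'}$, where
$$A_{ll'}=\Omega_{l'}^TW^i_l\,(b_l\otimes b_{l'})^T.$$
Deleting row $i$ makes every $A_{ll}$ zero and increases none of the four norms in (T3). We bound these norms before the deletion. First,
$$\sum A_{ll'}^TA_{ll'}\preceq I,\qquad\sum|A_{ll'}^Ty|^2\le\nu^2\sum_{l,l'}\langle W^i_l,\Omega_{l'}y\rangle^2\le n\nu^2|y|^2.$$
Next, Bessel's inequality for the $\Omega_{l'}$ gives
$$\sum_{l'}\Big|\sum_lA_{ll'}^Ty_l\Big|^2\le\nu\sum_{t,l'}\Big\langle\Omega_{l'},\sum_lB_{lt}W^i_ly_l^T\Big\rangle^2\le n\nu^2\sum_l|y_l|^2.$$
Finally, since $\|B\|=1$,
$$\sum_l\Big|\sum_{l'}A_{ll'}^Ty_{l'}\Big|^2\le\nu\sum_{l,l'}\langle W^i_l,\Omega_{l'}y_{l'}\rangle^2\le\nu\sum_{l'}|y_{l'}|^2.$$
Thus $v\le1$, and (T3) proves part 4. ∎

From now on fix $\rho$ in this event. Parts 2 and 3 imply
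$$\|R_{ij}\|_F^2\le d\nu\ \ (i\ne j),\qquad\|F[\theta]\|^2\le\Lambda^2d|\theta|^2,\qquad\Big\|\sum_iF_iF_i^T\Big\|\le\Lambda^2d.\tag{2}$$

Put $\omega=\Lambda^6/n$ in case (b) and $\omega=\nu$ in case (c). We need the following property.

**(S)** For each unit vector $\theta$, one can delete rows of $F[\theta]$ so that its columns have squared norm at least $1/2$, its squared entries are at most $\omega$, and its squared spectral norm is at most $n\omega$.

In case (c), delete nothing. In case (b), $F[\theta]=\sqrt n\operatorname{diag}(y)H^T$ with $y=HD_\rho B\theta$. Part 4 with $\Gamma=\theta\theta^T$ gives
$$n\sum_ly_l^4=\sum_j(\theta^TR_{ij}\theta)^2\le1+\Lambda^5.$$
The coordinates with $y_l^2>\Lambda^6/n$ thus carry at most half of $|y|^2=1$. Delete those rows.

#### 5.2.2 The law of one row

Set $\sigma=1/n$ if $r$ is Gaussian, and $\sigma^2=\Lambda^{14}d^2\omega/N$ otherwise. In both cases $1/n\le\sigma\le1/2$. Put $\alpha=\sqrt{1-\sigma^2}$ and $L=\lceil20\log n\rceil$. The letter $Z$ denotes an independent standard Gaussian vector.

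Let $Q_1$ be the first row of $Q$, and let $f_r$ be the density with respect to $\gamma$ of $\alpha Q_1+\sigma Z$ given $r$. For $z\in\mathbb C^d$ define
$$M_r(z)=e^{-z\cdot z/2}\,\mathbb E[e^{z\cdot Q_1}\mid r]=g_r(z/\sqrt N)^N,\qquad g_r(\zeta)=\frac{e^{-\zeta\cdot\zeta/2}}n\sum_i\cosh(\zeta\cdot u_i).$$
A Gaussian integral (Mehler's formula) gives $f_r(x)=\mathbb E_yM_r(\alpha(x+\mathrm iy))$, where $y\sim\gamma$. Let $P_r$ be the Taylor polynomial of $M_r$ of degree $L$, and put $\tilde f_r(x)=\mathbb E_yP_r(\alpha(x+\mathrm iy))$. This is a real polynomial with $\int\tilde f_r\,d\gamma=1$.

**Lemma 4.** $\mathbb E_r\|f_r-\tilde f_r\|_{L^1(\gamma)}\le n^{-10}$.

**Proof.** *Step 1: small frequencies.* For $z=x+\mathrm iy$, let $\mathcal G(z)$ be the event that $|z|^2\le2\Lambda^7d$ and $\max_i|x\cdot u_i|\le\sqrt N$. Fix $z$ satisfying the first condition and put $\zeta=z/\sqrt N$, so that $|\zeta|^2\le2\Lambda^{-8}$.

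Take a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $g^*$ by multiplying the $i$th term of $g_r(\zeta)$ by $\chi(\operatorname{Re}\zeta\cdot u_i)$. Then $g^*=g_r(\zeta)$ on $\mathcal G(z)$. Sub-Gaussian tails and Cauchy–Schwarz give
$$\mathbb E|g^*-g_r(\zeta)|\le Ce^{-1/(4|\zeta|^2)}\le1/n.$$

For Gaussian $r$ we have $\mathbb Eg_r(\zeta)=1$. For Rademacher $r$, put $\psi(t)=\log\cosh t-t^2/2$. Then
$$\mathbb Eg_r(\zeta)=\frac1n\sum_i\exp\Big(\sum_l\psi((F_i\zeta)_l)\Big)=1+O(\nu),$$
because $\psi(t)=O(|t|^4)$ and $|(F_i\zeta)_l|^2\le\nu$. In both cases $N|\mathbb Eg^*-1|\le C$, and so $|g^*|^{2N}\le C\exp(2N|g^*-\mathbb Eg^*|)$. Apply Lemma 2 to the real and imaginary parts of $g^*$, with $A_1=F[x]/\sqrt N$ and $A_2=F[y]/\sqrt N$. This gives
$$\mathbb E_r[|M_r(z)|^2;\mathcal G(z)]\le C\exp\Big(\frac{CN}n\big(\|F[x]\|^2+\|F[y]\|^2\big)\Big).$$

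Now let $x,y\sim\gamma$ be independent. By (T2) and Lemma 3(3), $\mathbb E\exp(\|F[x]\|^2/(4\Lambda^2d))\le3n^2$. Since $N/n\le1/(\Lambda^{15}d)$, Jensen's inequality bounds the expectation of the last display by a constant. The same argument applies to multiples of $z$, and the law of $z$ is invariant under complex phases. Hence
$$\mathbb E[|M_r(tz)|^2;\mathcal G(tz)]\le C\qquad\text{for all complex }|t|\le2.\tag{3}$$

*Step 2: large frequencies.* Put $Y(\tau)=\frac1n\sum_i\sin^2(\tau\cdot u_i)$. We claim that
$$\mathbb E_re^{-NY(\tau)/2}\le2e^{-c\Lambda^7d}\tag{4}$$
whenever $N|\tau|^2\ge\Lambda^7d/2$ and, for Rademacher $r$, also $|\tau|^2\le1/(\omega\Lambda^7d)$.

Let $\beta=\min(1,|\tau|^2)$, so that $N\beta\ge\Lambda^7d/2$. We write $\tau\cdot u_i=\phi_i+(A^Tr')_i$, where $r'$ has the same type as $r$ and is independent of $\phi$. There are three cases.

- For Gaussian $r$, split $r$ into two independent Gaussian parts and take $A=\sqrt\beta\,F[\tau]/|\tau|$.
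- For Rademacher $r$ and $|\tau|\le1$, take $A=F[\tau]$.
- For Rademacher $r$ and $|\tau|>1$, start from the rows of $F[\tau]$ retained in (S). Their squared entries are at most $\Lambda^{-7}$. Keep each row independently with probability $|\tau|^{-2}$. By Bernstein's inequality and a union bound, some outcome has all squared column norms in $[1/4,2]$. Let $A$ be this submatrix, and let $r'$ be the corresponding coordinates of $r$.

In the first two cases $\|A\|^2\le\Lambda^2d\beta\le n\beta/N$. In the third, $\|A\|^2\le n\omega|\tau|^2\le n/(\Lambda^7d)$. So in every case $n\beta^2/\|A\|^2\ge\Lambda^7d/2$.

Each column $v$ of $A$ satisfies $0\le\mathbb E\cos(2v\cdot r')\le e^{-2|v|^2}$. For signs this uses $0\le\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$. Hence $\mathbb E[Y\mid\phi]\ge c_1\beta$ for an absolute constant $c_1>0$. Lemma 2 gives $\mathbb P[Y\le c_1\beta/2]\le e^{-c\Lambda^7d}$, and (4) follows.

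*Step 3: combining the estimates.* Call $x$ *typical* if $|x|^2\le\Lambda^3d$ and $\max_i|x\cdot u_i|\le\Lambda^3\sqrt d$. Under the joint law of $x$ and $r$, this fails with probability at most $e^{-c\Lambda^3}$. Since $f_r\ge0$ and both functions integrate to $1$, we have $\|f_r-\tilde f_r\|_1=2\int(\tilde f_r-f_r)_+\,d\gamma$. Therefore $\mathbb E\|f_r-\tilde f_r\|_1\le2(J_1+J_2+J_3+J_4)$, where
$$\begin{aligned}
J_1&=\mathbb E[|P_r(\alpha z)|;\ x\text{ or }y\text{ not typical}],\\
J_2&=\mathbb E[|M_r(\alpha z)-P_r(\alpha z)|;\ x,y\text{ typical}],\\
J_3&=\mathbb E[|M_r(\alpha z)|;\ x\text{ typical},\ y\text{ not typical},\ |y|^2\le\Lambda^7d],\\
J_4&=\mathbb E[|M_r(\alpha z)|;\ x\text{ typical},\ |y|^2>\Lambda^7d].
\end{aligned}$$

For $J_1$, put $R=1+|z|+\sqrt N|z||r|$. We have $|M_r(tz)|\le e^2$ for $|t|\le1/R$. Cauchy's estimates give $|P_r(\alpha z)|\le e^2(L+1)R^L$, so $\mathbb E|P_r(\alpha z)|^2\le e^{C\log^2n}$. By Cauchy–Schwarz, $J_1\le e^{-c\Lambda^3}$.

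For $J_2$, Cauchy's estimates on the circle $|t|=2$ give
$$|M_r(\alpha z)-P_r(\alpha z)|\le2^{-L}\frac1{2\pi}\int_0^{2\pi}|M_r(2e^{\mathrm i\vartheta}z)|\,d\vartheta.$$
When $x$ and $y$ are typical, $\mathcal G(2e^{\mathrm i\vartheta}z)$ holds for all $\vartheta$. Thus $J_2\le C2^{-L}$ by (3). Also $J_3\le e^{-c\Lambda^3}$, by (3) and Cauchy–Schwarz.

For $J_4$, use $|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b$. It gives $|\cosh(a+\mathrm ib)|\le1+a^2-\frac12\sin^2b$ for $|a|\le1$. So for typical $x$,
$$|M_r(\alpha z)|\le\exp\Big(\frac{\alpha^2|y|^2}2+\Lambda^6d-\frac N2Y(\alpha y/\sqrt N)\Big),$$
and hence
$$J_4\le e^{\Lambda^6d}\int_{|y|^2>\Lambda^7d}\mathbb E_r\big[e^{-NY(\alpha y/\sqrt N)/2}\big]\,e^{-\sigma^2|y|^2/2}\frac{dy}{(2\pi)^{d/2}}.$$
Where (4) does not apply, $r$ is Rademacher and $|y|^2>N/(\omega\Lambda^7d)$. There $\sigma^2|y|^2\ge\Lambda^7d$. Therefore $J_4\le3e^{\Lambda^6d}(\sqrt2/\sigma)^de^{-c\Lambda^7d}$. As $\sigma\ge1/n$, all four terms are at most $n^{-11}$. ∎

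#### 5.2.3 The Taylor coefficients

Write $g_r(\zeta)=1+\sum_q\langle T_q,\zeta^{\otimes q}\rangle$, summed over even $q\ge2$, with symmetric tensors $T_q$. Each $T_q$ is a polynomial of degree at most $q$ in $r$. Let $\mathcal C_q=\mathbb E\,T_qT_q^T$, a $d^q\times d^q$ matrix.

**Lemma 5.** *We have $\|\mathcal C_q\|_F\le\Lambda^{3q}d^{q/2}/n$. Moreover, $\mathbb ET_2=0$, and $|\mathbb ET_q|\le2^q\nu\sqrt d$ for $q\ge4$.*

**Proof.** The matrix $T_2=\frac1{2n}\sum_i(u_iu_i^T-I)$ has mean zero. Since $\operatorname{Var}(r^TAr)\le2\|A\|_F^2$,
$$0\preceq\mathcal C_2\preceq n^{-2}\sum_{i,j}R_{ij}\otimes R_{ij}.$$
Rearranging entries, the right side has the same Frobenius norm as $n^{-2}\sum\operatorname{vec}R_{ij}(\operatorname{vec}R_{ij})^T$. The terms with $i=j$ contribute $d/n$. By Lemma 3(4), the others form a $d^2\times d^2$ matrix of spectral norm at most $\Lambda^5/n$. This settles $q=2$.

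Let $q\ge4$. For a homogeneous polynomial $P$, let $[P]$ be the norm of its symmetric tensor. Symmetrization is a contraction, so $[PP']\le[P][P']$. Write $T_q=\frac1n\sum_iT_{q,i}$, where $T_{q,i}$ represents the degree-$q$ part of $e^{\zeta\cdot u_i-\zeta\cdot\zeta/2}$. Then $\mathbb E\,T_{q,i}\otimes T_{q,j}$ represents the part of bidegree $(q,q)$ of $e^\Psi$, where
$$\Psi(\zeta,\zeta')=\zeta^TR_{ij}\zeta'+\sum_l\psi\big(v_l\cdot(\zeta,\zeta')\big).$$
Here the $v_l$ are the rows of $(F_i\ F_j)$, and the sum is absent for Gaussian $r$. Symmetrizing a tensor of bidegree $(q,q)$ divides its norm by $\binom{2q}q^{1/2}$, and different bidegrees are orthogonal. With subscripts denoting homogeneous parts, this gives
$$|\mathbb E\,T_{q,i}\otimes T_{q,j}|\le2^q\,[(e^\Psi)_{2q}].$$

The Taylor coefficients of $\psi$ are at most $1$ in absolute value. Also $|v_l|^2\le2\nu$ and $\sum_{l,l'}(v_l\cdot v_{l'})^2\le4d$. So for even $p\ge4$,
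$$[\Psi_p]^2\le\sum_{l,l'}(v_l\cdot v_{l'})^p\le4d(2\nu)^{p-2}.\tag{5}$$
Put $t=1$ if $i=j$, and $t=n^{-1/4}$ otherwise. By (2), (5) and $4\nu\le n^{-1/2}$, we have $[\Psi_p]\le(t\sqrt d)^{p/2}$ for all even $p\ge2$. There are fewer than $2^q$ compositions of $q$, so $[(e^\Psi)_{2q}]\le(2t\sqrt d)^q$. Averaging over $i$ and $j$,
$$\|\mathcal C_q\|_F\le4^qd^{q/2}(n^{-1}+n^{-q/4})\le2\cdot4^qd^{q/2}/n.$$

For the mean, set $\zeta'=0$. Then $\Psi_2=0$, and (5) gives $[\Psi_p]\le4\nu\sqrt d\le1$. Counting compositions again gives $|\mathbb ET_q|\le2^{q/2}\cdot4\nu\sqrt d$. ∎

#### 5.2.4 The joint law of the rows

**Lemma 6.** *The density of $\alpha Q+\sigma Z$ with respect to $\gamma$ is $1+h_1+h_2$, where $\|h_1\|_{L^1(\gamma)}\le n^{-3}$ and $\|h_2\|_{L^2(\gamma)}\le C\Lambda^{14}D/n$.*

**Proof.** Let $\mathcal E$ be the set of $r$ for which $\|f_r-\tilde f_r\|_1\le n^{-5}$ and, for all even $q\le L$,
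$$|T_q|^2\le\Lambda^{5q}d^q/n,\qquad\langle T_q,\mathcal C_qT_q\rangle\le\Lambda^{8q}d^q/n^2.\tag{6}$$
The left sides have means $\operatorname{tr}\mathcal C_q\le d^{q/2}\|\mathcal C_q\|_F$ and $\|\mathcal C_q\|_F^2$. By Lemma 5 and (T4) with $p=\Lambda^2/e$, the bounds (6) are overwhelming. With Lemma 4, this gives $\mathbb P[\mathcal E^c]\le2n^{-5}$.

The density in question is $\mathbb Ef_r^{\otimes m}$. Define $1+h_2=\mathbb E[\tilde f_r^{\otimes m}\mid\mathcal E]$. Replacing one factor at a time shows that
$$\|h_1\|_1\le2\,\mathbb P[\mathcal E^c]+mn^{-5}(1+n^{-5})^m\le n^{-3}.$$

*Reduction to an inner product.* Let $\kappa(r)$ be the direct sum of the tensors $\kappa_q=\Lambda^qN^{1-q/2}T_q$ over even $q\le L$. Expanding the $N$th power in $M_r$ gives
$$P_r(z)=\sum_{j\ge0}\binom NjN^{-j}\sum_{\ell=q_1+\dots+q_j\le L}\Lambda^{-\ell}\langle\kappa_{q_1}\otimes\dots\otimes\kappa_{q_j},z^{\otimes\ell}\rangle.$$
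So $P_r$ is the image of $\operatorname{Exp}\kappa=\bigoplus_j\kappa^{\otimes j}/\sqrt{j!}$ under a linear map that does not depend on $r$.

Give polynomials the Fock norm $\|P\|^2=\sum_\ell\ell!\,[P_\ell]^2$. At most $2^\ell$ orthogonal components are mapped into degree $\ell$, each with operator norm at most $\Lambda^{-\ell}\sqrt{\ell!}$. Since $2L\le\Lambda^2$, the map is a contraction.

The map $P\mapsto\mathbb E_yP(\alpha(x+\mathrm iy))$ sends a monomial of degree $\ell$ to $\alpha^\ell$ times the corresponding Hermite polynomial. It is therefore a contraction from the Fock norm into $L^2(\gamma)$. Take $m$th tensor powers of the composed map and use $\int h_2\,d\gamma=0$. This gives
$$1+\|h_2\|_2^2\le\big\|\mathbb E[(\operatorname{Exp}\kappa)^{\otimes m}\mid\mathcal E]\big\|^2=\mathbb Ee^K,\qquad K=m\langle\kappa(r),\kappa(r')\rangle,\tag{7}$$
where $r$ and $r'$ are independent and both conditioned on $\mathcal E$.

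*Moments of $K$.* Fix $r'\in\mathcal E$ and $p\ge2$. We bound $\langle T_q(r),T_q(r')\rangle$ in two ways. One uses (T4) and the second inequality in (6). The other uses Cauchy–Schwarz and the first inequality. Together they give
$$\big\|\langle T_q(r),T_q(r')\rangle\mathbf 1_{\mathcal E}(r)\big\|_{L^p}\le\Lambda^{5q}\min(p,d)^{q/2}\frac{d^{q/2}}n\le p\,\Lambda^{5q}\frac{d^{q-1}}n.$$
Summing over $q$ and using $\Lambda^7d/N\le\Lambda^{-8}$, we obtain
$$\|K\|_{L^p}\le2p\,\Lambda^{14}\frac Dn\sum_q\Big(\frac{\Lambda^7d}N\Big)^{q-2}\le p\theta,\qquad\theta=3\Lambda^{14}\frac Dn\le\frac3\Lambda.$$

*Mean of $K$.* Lemma 5 gives $\mathbb E|\kappa|^2\le2\Lambda^{10}d^2/n\le1$ and
$$m|\mathbb E\kappa|^2\le m\nu^2d\sum_{q\ge4}(2\Lambda)^{2q}N^{2-q}\le D/n^2.$$
Hence $\mathbb EK=m|\mathbb E[\kappa\mid\mathcal E]|^2\le C(D/n^2+m\,\mathbb P[\mathcal E^c])\le\theta^2$. It follows that
$$\mathbb Ee^K\le1+\theta^2+\sum_{p\ge2}\frac{(p\theta)^p}{p!}\le1+C\theta^2.$$
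Now (7) completes the proof. ∎

#### 5.2.5 Removing the noise

**Lemma 7.** *Let $Q\in\mathbb R^D$, $D\le n$, take finitely many values, with $\mathbb E|Q|^2=D$. Let $0<\sigma\le1/2$ and $\alpha=\sqrt{1-\sigma^2}$. Suppose that $\alpha Q+\sigma Z$ has density $1+h_1+h_2$ with respect to $\gamma$, where $\|h_1\|_1\le n^{-3}$. Then*
$$d_{conv}(Q,\gamma)\le C\Delta,\qquad\Delta=\|h_2\|_2+\sigma D^{1/4}\sqrt{\log n}+1/n.$$

**Proof.** We may assume $\sigma D^{1/4}\le1$. By (T6), rescaling a set by $\alpha$ or $\alpha^2$ then changes its Gaussian measure by at most $C\sigma^2\sqrt D\le C\Delta$. Fix a convex set $K$ and put $R=\sqrt{2\log n}$.

*Lower bound.* If $Q\notin K$, a separating hyperplane shows that $\alpha Q+\sigma Z$ lies in $(\alpha K)^{-R\sigma}$ with conditional probability at most $1/n$. Thus
$$\mathbb P[Q\in K]\ge\mathbb P[\alpha Q+\sigma Z\in(\alpha K)^{-R\sigma}]-1/n\ge\gamma(K)-C\Delta.$$

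*Upper bound.* Let $U\varphi(x)=\mathbb E\varphi(\alpha x+\sigma Z)$. This operator is self-adjoint on $L^2(\gamma)$, and
$$\sigma\nabla U\varphi(x)=\alpha\,\mathbb E[Z\varphi(\alpha x+\sigma Z)].$$
Let $\varphi$ be the density of the measure $\mathbb P[\alpha Q+\sigma Z\in\cdot\,,\ Q\in K]$, and put $w=U\varphi$. With $a=\alpha^2$,
$$w(x)=(1-a^2)^{-D/2}\,\mathbb E\Big[\mathbf 1_K(Q)\exp\frac{2a\,x\cdot Q-a^2|x|^2-a^2|Q|^2}{2(1-a^2)}\Big].$$
Differentiating gives $\nabla w=\frac a{1-a^2}(\bar q(x)-ax)\,w$, where $\bar q(x)$ is a weighted average of points of $K$. By convexity,
$$|\nabla w(x)|\ge\frac{\operatorname{dist}(ax,K)}{4\sigma^2}\,w(x).\tag{8}$$

Since $\varphi\le1+|h_1|+|h_2|$, we can split $\varphi=\varphi_0+\varphi_1+\varphi_2$ with $0\le\varphi_0\le1$ and $0\le\varphi_j\le|h_j|$ for $j=1,2$. We bound the three gradients.

- Truncating a one-dimensional projection of $Z$ at $R$ gives $\sigma|\nabla U\varphi_0|\le Rw+1/n$.
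- Bessel's inequality gives $\sigma\|\nabla U\varphi_2\|_2\le\|h_2\|_2$.
- Let $x\sim\gamma$ and $Y=\alpha x+\sigma Z$. Then $\mathbb E[|Z|^2\mid Y]=\sigma^2|Y|^2+\alpha^2D$, so $\mathbb E[|Z|^2\varphi(Y)]\le D$. By Cauchy–Schwarz, $\sigma\|\nabla U\varphi_1\|_1\le(D\|h_1\|_1)^{1/2}\le1/n$.

On $\Omega=\{x:\operatorname{dist}(ax,K)\ge8R\sigma\}$, inequality (8) gives $\sigma|\nabla w|\ge2Rw$. Comparing with the three bounds yields $\int_\Omega w\,d\gamma\le\|h_2\|_2+2/n$. Elsewhere we use $w\le U(1+h_1+h_2)$. By (T6),
$$\mathbb P[Q\in K]=\int w\,d\gamma\le\gamma(\Omega^c)+C\Delta\le\gamma(K)+C\Delta.\qquad∎$$

Lemmas 6 and 7 prove parts (b) and (c). Indeed, $\sigma=\Lambda^{10}d/\sqrt{Nn}$ in case (b), and it is $\sqrt d$ times larger in case (c).

For part (a), write $Q=V^Tr$ with
$$V=\sum_{a,t}\varepsilon_{at}V_{at},\qquad V_{at}=N^{-1/2}e_a^T\otimes F_{i_{at}}.$$
Given $S$, the vector $Q$ is Gaussian with covariance $\Sigma=V^TV$. Since $mN\le n$, no index is drawn more than $\Lambda$ times, except with probability $n/\lceil\Lambda\rceil!\le n^{-20}$. On this event, (2) gives $\|\sum V_{at}V_{at}^T\|\le\Lambda^3d/N$. By Lemma 3(2), the absolute row sums of the Gram matrix are at most $\Lambda d/N+\Lambda^3d/\sqrt n$. Lemma 1 with $\beta=\Lambda^{-11}$ now gives
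$$\mathbb P_S[\|\Sigma-I\|>1/2]\le2n^{-20}.\tag{9}$$
When $\|\Sigma-I\|\le1/2$, (T6) bounds the distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\alpha^2\Sigma+\sigma^2I)$ by $C\sigma^2\sqrt D$. Hence $d_{TV}(Q,\alpha Q+\sigma Z)\le1/n$, and Lemma 6 proves (a). ∎

### 5.3 Proof of Theorem 2

Here $\Lambda=\log n$ and $N\ge n/(2m\Lambda^{15})\ge\Lambda^{15}d$. Since $d\le m$, condition (1) holds. The second term in Theorem 1(b) is at most $\sqrt2\,\Lambda^{18.5}md/n$, because $(md)^{1/4}\le\sqrt m$. ∎

### 5.4 Proof of Theorem 3

We may assume $\eta\le1$. Put $\lambda=2m\nu$, so that $\lambda\sqrt D=2\Lambda^{-6}\eta^2$. Fix $B$ as in Section 5.2.1. Now $Q=V^Tr$, where
$$V=(F_1,\dots,F_m)=\sum_l\rho_lV_l,\qquad V_l=(W^1_l,\dots,W^m_l)\otimes b_l^T.$$
Condition 2 gives $\sum V_l^TV_l=I$, $\sum V_lV_l^T\preceq m\nu I$ and $\operatorname{tr}V_l^TV_{l'}=m|b_l|^2\mathbf 1_{l=l'}$. By Lemma 1 and Lemma 3(1, 2), the following event is overwhelming: $\Sigma=V^TV$ satisfies $\Sigma\succeq I/2$, its off-diagonal entries are at most $\epsilon$ in absolute value, and the rows of $V$ have squared norm at most $m\nu$. The diagonal of $\Sigma$ equals $1$, so for Gaussian $r$ we are done.

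For Rademacher $r$, write $Q'=\Sigma^{-1/2}Q=\sum r_lw_l$, omitting zero terms. Then $\sum w_lw_l^T=I$ and $|w_l|^2\le\lambda$. Take $\sigma^2=\Lambda^2\lambda$ and $\alpha=\sqrt{1-\sigma^2}$, and let $f$ be the density of $\alpha Q'+\sigma Z$ with respect to $\gamma$.

Put $\phi(t)=e^{-t^2/2}\cosh t$. The Hermite coefficients of $f$ are generated by $\prod_l\phi(\alpha w_l\cdot z)$. Let $z=(x+\mathrm iy)/\sqrt2$, with $x,y\sim\gamma$ independent. Parseval's identity, followed by (T7) in $x$ and then in $y$, gives
$$\|f\|_2^2=\mathbb E\prod_l|\phi(\alpha w_l\cdot z)|^2\le\prod_lJ(|w_l|^2)^{|w_l|^2},$$
where
$$J(t)=\frac1\pi\iint|\phi(\alpha\sqrt t\,(a+\mathrm ib))|^{2/t}e^{-a^2-b^2}\,da\,db.$$

We claim that $J(t)\le1+C\lambda^2$ for $0<t\le\lambda$. On the disc $|a+\mathrm ib|\le2\Lambda$, the first factor of the integrand is $e^u$, with $u=\frac2t\operatorname{Re}\psi(\alpha\sqrt t(a+\mathrm ib))$. The function $u$ is harmonic and vanishes at $0$, and $|u|\le Ct(a^2+b^2)^2\le1$. Since $e^u\le1+u+u^2$, the disc contributes at most $1+Ct^2$.

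Since $\cosh^2v\le e^{v^2}$, the integrand is everywhere at most $e^{-a^2-\sigma^2b^2}$. So the regions $|a|>\Lambda$ and $|b|>t^{-1/2}$ contribute at most $Ce^{-\Lambda^2}/\sigma$. In the remaining region, $|a|\le\Lambda<|b|\le t^{-1/2}$. There we use $\cosh^2v-\sin^2v'\le e^{v^2-v'^2/4}$ for $|v|,|v'|\le1$, which bounds the integrand by $e^{-a^2-b^2/8}$. These contributions total less than $n^{-2}\le\lambda^2$, which proves the claim.

As $\sum|w_l|^2=D$, we obtain $\|f-1\|_2\le C\lambda\sqrt D$. Lemma 7 gives
$$d_{conv}(Q,\mathcal N(0,\Sigma))=d_{conv}(Q',\gamma)\le C\big(\lambda\sqrt D+\Lambda^{3/2}\lambda^{1/2}D^{1/4}+1/n\big)\le\eta.\qquad∎$$

### 5.5 Proof of Theorem 4

**(a)** Let $\mathcal B$ be the centered ball of radius $1.1\sqrt D$, and let $K$ be the convex hull of the values of $Q$ in $\mathcal B$. Then $Q$ gives $K$ and $\mathcal B$ the same probability, and $\gamma(\mathcal B)=1-o(1)$. If $x\in K$ and $|x|\ge0.9\sqrt D$, some vertex $v$ of $K$ has $x\cdot v\ge0.81D$. Hence $\gamma(K)\le o(1)+2^{4n}e^{-D/4}=o(1)$, and $2d_{conv}(Q,\gamma)\ge1-o(1)$.

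For the second claim, $S$ takes finitely many values. So $Q$ lies in a finite union of subspaces of dimension at most $k<D$.

**(b)** Use the notation of (9), and put $Y=(|Q|^2-D)/\sqrt{2D}$. Since $\mathbb E\Sigma=I$, the diagonal blocks of $\Sigma$ contribute at least $D$ to $\mathbb E\|\Sigma\|_F^2$. Each off-diagonal block contributes $\|\frac1n\sum F_iF_i^T\|_F^2\ge d^2/k$. Therefore
$$\mathbb EY^2\ge\frac{\mathbb E\|\Sigma\|_F^2}D\ge1+\frac D{4n}.$$

When no index is drawn more than $\Lambda$ times, $\operatorname{tr}\Sigma-D$ is a centered quadratic form in the signs $\varepsilon_{at}$. Its squared Frobenius norm is at most $D(\Lambda d/N+\nu)\le D$. Apply (T1) to this form, and then to $|Q|^2-\operatorname{tr}\Sigma$ using (9). This gives $\mathbb P[|Y|>C\Lambda]\le n^{-19}$. Also $|Q|^2\le n|r|^2$, so $\mathbb EY^4\le Cn^8$.

Each event $\{Y^2\le t\}$ is a difference of two nested balls, and $Y$ has second moment $1$ under $\gamma$. Integrating over $t\le C^2\Lambda^2$ yields
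$$\mathbb EY^2\le1+C\Lambda^2d_{conv}(Q,\gamma)+n^{-2}.$$
Comparing the two bounds proves (b).

**(c)** Index coordinates from $0$, and let $y=HD_2HD_1e_1=\pm n^{-1/2}H\rho$. Then $Q$ is the $m\times m$ Hadamard transform of the vector with coordinates
$$\xi_a=\sqrt m\sum_{l\equiv a\ (\mathrm{mod}\ m)}r_ly_l.$$
Given $\rho$, these are independent. Their variances are $1+\delta_a$, where $\sum_a\delta_a=0$ and
$$\delta_a=\frac2n\sum_{\{u,v\}:\ 0<u\oplus v<m}\pm\rho_u\rho_v.$$
Here $\oplus$ is bitwise addition. Thus $\mathbb E\delta_a^2=2(m-1)/n$, and (T4) with Hölder's inequality gives $\mathbb E|\delta_a|\ge c\sqrt{m/n}$.

By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $\sum|\delta_a|\ge cm^{3/2}/\sqrt n$ and $\sum\delta_a^2\le Cm$. Fix such a $\rho$. The convex function $\sum_{a:\,\delta_a>0}\xi_a^2$ has variance at most $Cm$, both under the law of $\xi$ and under $\gamma$. Its two means differ by $\frac12\sum|\delta_a|$. Chebyshev's inequality, applied to the sublevel set at the midpoint of the means, gives $d_{conv}(Q,\gamma)\ge1-Cn/m^2$. ∎
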